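# On the optimal order of iterative methods when the derivatives at the solution are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analytic systems of $N$ real equations whose first $m\ge1$ derivatives at an unknown simple zero are given in advance. We determine the exact order attainable with $n$ evaluations, and the best order per evaluation. We allow all deterministic methods that evaluate the operator and, at points where the lower derivatives have been evaluated, its directional derivatives. Values of the operator alone attain the optimum. The best order per evaluation lies strictly between $m+1$ and $m+2$. It equals $(m+2+\sqrt{m^2+4})/2$ for one equation and is transcendental for two.

*2020 Mathematics Subject Classification*: 65H10, 65H05, 65Y20.

*Key words and phrases*: optimal order, method with memory, $m$th Fréchet derivative, autonomous differential equation, inverse interpolation.

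## 1. Introduction

Let $F:D\subseteq\mathbb R^N\to\mathbb R^N$ be analytic, and let $x^*$ be a solution of

$$F(x)=0\tag{1}$$

at which $F'$ is invertible. Argyros [1] estimates the radius of convergence of Newton's method in terms of $F'(x^*),\dots,F^{(m)}(x^*)$. He points out that these derivatives can be found before $x^*$ is known if

$$F'(x)=Q(F(x)),\tag{2}$$

since they are then determined by $Q(0),\dots,Q^{(m-1)}(0)$. In [1] they serve only to test a starting point. We ask how fast (1) can be solved if the method itself may use them.

Reversion of the Taylor series at $x^*$ gives a method of order $m+1$ per value of $F$. For $m=1$ it is $x_{n+1}=x_n-F'(x^*)^{-1}F(x_n)$. We show that this order can always be improved, and we find by exactly how much. Put

$$\nu_k=\binom{N+k}{N}-\binom{N+m}{N}\qquad(k>m),$$

and define $p_n=0$ for $n<0$, $p_0=1$, and

$$p_{n+1}=(m+1)p_n+\sum_{k>m}p_{n-\nu_k}\qquad(n\ge0).\tag{3}$$

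Consider a bounded class of analytic operators and the methods described in the abstract. If the initial error is at most $\varepsilon$, the least worst-case error after $n$ evaluations has exact order $\varepsilon^{p_n}$ as $\varepsilon\to0$ (Theorem 1). The best order per evaluation (Theorem 2) is the unique root $\lambda\in(m+1,m+2)$ of

$$\lambda=m+1+\sum_{k>m}\lambda^{-\nu_k}.\tag{4}$$

The closest earlier results assume no knowledge of the derivatives at $x^*$. For one equation, Kung and Traub [10] obtained order $2^{n-1}$ from $n$ evaluations, and Woźniakowski [14] proved this optimal for Hermite information. Brent, Winograd and Wolfe [5] showed that unlimited memory gives at most order 2 per function value. For systems, secant methods and the placement of their nodes are studied in [4], [9], [11]. We know of no earlier determination of the optimal order for $m\ge1$, even when $N=1$.

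Our method uses inverse interpolation [12], and our lower bound uses operators that the method cannot distinguish, as in [5], [13]. The difficulty is that for $N\ge2$ a method can gain accuracy by placing nodes in special position, for instance nearly on a line through $x^*$. Lemmas 3 and 4 show that the gain never repays the cost.

## 2. Convergence analysis

We write $\|\cdot\|$ for the max-norm on $\mathbb C^N$. Fix $N,m\ge1$, numbers $r,M>0$, and a real polynomial map $P$ of degree at most $m$ with $P(0)=0$ and $P'(0)$ invertible. Let $D=\{x\in\mathbb R^N:\|x\|<r\}$.

For $0<\varepsilon\le r/2$, the class $T_\varepsilon$ consists of the operators $F:D\to\mathbb R^N$ with two properties. First, $F$ extends holomorphically to the polydisc $\|x\|<r$, and $\|F(x)-P(x)\|\le M$ there. Second, for some $x^*\in D$ with $\|x^*\|\le\varepsilon$,

$$F(x)=P(x-x^*)+O(\|x-x^*\|^{m+1})\qquad(x\to x^*).\tag{5}$$

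By Cauchy's estimates there is $\varepsilon_0\in(0,r/2]$ such that, for $\varepsilon\le\varepsilon_0$, $x^*$ is the only zero of $F$ with $\|x\|\le\varepsilon$. We assume $\varepsilon\le\varepsilon_0$ throughout.

An *evaluation of order* $s\ge0$ at $x$ returns one vector $F^{(s)}(x)(\xi_1,\dots,\xi_s)$, for chosen directions $\xi_i$. It is *admissible* if, for every $s'<s$, the products $\xi_1\cdots\xi_{s'}$ used in earlier evaluations of order $s'$ at $x$ span the symmetric tensors of that order. For $s'=0$ this means that $F(x)$ has been evaluated. Thus $F(x)$ costs one evaluation, and $F'(x)$ costs $N$ more.

A *method* chooses, for $n=0,1,\dots$, a point $x_n\in D$ and an admissible evaluation at $x_n$. These choices are arbitrary functions of $P,r,M,\varepsilon$ and the results of the $n$ preceding evaluations.

Let $\phi_0=1$, and let $\phi_1,\phi_2,\dots$ be the monomials of degree greater than $m$, listed by nondecreasing degree. Put $d_i=\deg\phi_i$. The last index of degree $k>m$ is $\nu_k$, so (3) and (4) become

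$$p_{n+1}=\sum_{i\ge0}(d_{i+1}-d_i)p_{n-i},\qquad \sum_{i\ge0}(d_{i+1}-d_i)\lambda^{-i-1}=1.\tag{6}$$

Note that $p_{n+1}\ge2p_n$. By (6) and the renewal theorem [8, Ch. XIII], $p_n\lambda^{-n}$ has a finite positive limit.

We first construct the method. Let $\Pi$ be the Taylor polynomial of degree $m$ of $P^{-1}$ at $0$. Let $v_j=(2^j,3^j,5^j,\dots)\in\mathbb R^N$ be formed from the first $N$ primes, a device taken from sparse interpolation [2].

Given $y_0$, $\eta>0$ and constants $B_j>0$, a *cycle of length* $n$ computes, for $j=0,\dots,n-1$,

$$x_j=y_j+B_j\eta^{p_j}v_j,\qquad z_j=\Pi(F(x_j)),\qquad y_{j+1}=c_0,\tag{7}$$

where $c_0,\dots,c_j\in\mathbb R^N$ solve

$$\sum_{i=0}^{j}c_i\phi_i(z_l)=x_l-z_l\qquad(0\le l\le j).\tag{8}$$

**Lemma 1.** *For each $n\ge1$ there are positive constants $B_0,\dots,B_{n-1}$, $C_n$, $\varepsilon_n$ with the following property. If $F\in T_{\varepsilon_0}$ and $\|y_0-x^*\|\le\eta\le\varepsilon_n$, then the cycle is well defined, and*

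$$\|x_j-x^*\|\le C_n\eta\quad(j<n),\qquad\|y_n-x^*\|\le C_n\eta^{p_n}.$$

*Proof.* By (5), $h=\Pi\circ F$ satisfies $h(x)=x-x^*+O(\|x-x^*\|^{m+1})$. Its local inverse therefore has the form $z+\omega(z)$, with $\omega(z)=x^*+O(\|z\|^{m+1})$. By Cauchy's estimates, $\omega$ is holomorphic and bounded on a polydisc, with radius and bound independent of $F$. The right side of (8) is $\omega(z_l)$.

For $t\le n$ and vectors $u_0,\dots,u_{t-1}$, consider the matrix $[\phi_k(u_{t-1-i})]_{0\le i,k<t}$. Split its indices into blocks on which $d_i$ is constant. If $u_l=v_l$ for all $l$, each diagonal block is a Vandermonde matrix up to nonzero column factors. It is nonsingular, since the numbers $\phi_k(v_1)$ are distinct. Choose $\kappa>0$ so that all these block determinants stay bounded away from zero when $\|u_l-v_l\|\le2\kappa$ for all $l$.

We prove by induction that $\|y_t-x^*\|\le A_t\eta^{p_t}$ for small $\eta$, taking $A_0=1$ and $B_l=A_l/\kappa$. Assume this for the indices $l<t$, and put $\tau_l=B_l\eta^{p_l}$. Since $z_l=x_l-x^*+O(\tau_l^2)$, we have $z_l=\tau_lu_l$ with $\|u_l-v_l\|\le2\kappa$ for small $\eta$.

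Put $\mu_i=\tau_{t-1-i}$, so that $\mu_i/\mu_{i+1}\to0$ as $\eta\to0$. Expand $\Delta=\det[\phi_k(z_{t-1-i})]$ over permutations. Those that preserve the blocks contribute $\prod_i\mu_i^{d_i}$ times the product of the block determinants. By the rearrangement inequality, the others contribute $o(\prod_i\mu_i^{d_i})$. Hence $|\Delta|\ge c\prod_i\mu_i^{d_i}$, and (8) is uniquely solvable.

Now $\omega$ is a combination of $\phi_0,\dots,\phi_{t-1}$ with constant term $x^*$, plus a remainder $O(\|z\|^{d_t})$. By Cramer's rule, each coordinate of $y_t-x^*$ equals $\Delta'/\Delta$, where $\Delta'$ has the values of the remainder in column $0$. The entries in row $i$ of $\Delta'$ are $O(\mu_i^{d_t}),O(\mu_i^{d_1}),\dots,O(\mu_i^{d_{t-1}})$. Rearrangement gives $|\Delta'|\le C\prod_i\mu_i^{d_{i+1}}$. By (6),

$$\|y_t-x^*\|\le C\prod_{i<t}\mu_i^{d_{i+1}-d_i}=A_t\eta^{p_t}.$$

The bound for $x_j$ follows from (7). ■

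We turn to the lower bound. Rescaling $x$ changes $\varepsilon$ and all errors by a constant factor, so we may take $r=1/8$. Let $H$ be the Hilbert space of real power series $b=\sum_{i\ge0}b_i\phi_i$ with

$$\|b\|_H^2=\varepsilon^{-2}b_0^2+\sum_{i\ge1}b_i^2<\infty.$$

The Cauchy–Schwarz inequality on $\|z\|\le1/2$ and Cauchy's estimates give

$$|\partial^\alpha b(z)|\le(4/3)^{N/2}\,4^{|\alpha|}\,\alpha!\,\|b\|_H\qquad(\|z\|\le1/4).\tag{9}$$

For $\omega\in H^N$, let $\|\omega\|_H$ be the largest norm of a coordinate.

**Lemma 2.** *There is $\gamma\in(0,1/8]$, independent of $\varepsilon$, such that:*

(a) *$|b(z)-b(0)|\le\|b\|_H\|z\|^2/(8\gamma^2)$ for $b\in H$ and $\|z\|\le1/4$.*

(b) *If $\|\omega\|_H\le\gamma$, then $\omega$ is $\frac12$-Lipschitz on $\|z\|\le1/4$. For $\|x\|<1/8$ the equation $z+\omega(z)=x$ has a unique solution $z=h(x)$ in that polydisc. The operator $F_\omega=P\circ h$ belongs to $T_\varepsilon$, with $x^*=\omega(0)$, and $\|x-x^*\|\ge\frac12\|h(x)\|$.*

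*Proof.* Part (a) follows from (9), since $b'(0)=0$.

For small $\gamma$, (9) shows that $z\mapsto x-\omega(z)$ is a $\frac12$-contraction of the polydisc $\|z\|\le1/4$. Its fixed point $h(x)$ is holomorphic in $x$, is real for real $x$, and satisfies $\|h(x)-x\|\le C\gamma$. Thus $\|F_\omega-P\|\le M$ for small $\gamma$. Also $\|\omega(0)\|\le\varepsilon$, and

$$x-x^*=h(x)+\omega(h(x))-\omega(0).$$

This gives the last inequality. It also gives $h(x)=x-x^*+O(\|x-x^*\|^{m+1})$, and hence (5). ■

Let $\mathcal K=\{0,m+1,m+2,\dots\}$, and let $k^+$ be the successor of $k$ in $\mathcal K$. The indices $i$ with $d_i=k$ form an interval $f_k\le i\le l_k$.

For a closed subspace $J\subseteq H$, let $J_k$ consist of its elements with no terms of degree less than $k$. Let $L_k$ send $b\in J_k$ to the Euclidean vector $(b_{f_k},\dots,b_{l_k})$. Then $\ker L_k=J_{k^+}$. We call $J$ *regular* if every $L_k$ is onto. In that case we denote the singular values of $L_k$ by

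$$1\ge\sigma_{f_k}\ge\dots\ge\sigma_{l_k}>0.$$

In particular, $\sigma_0$ is the largest value of $b(0)$ on the unit ball of $J$. Define

$$\Psi_t(J)=\sum_{i\ge0}p_{t-i}\log(1/\sigma_i).$$

Thus $\Psi_n(H)=p_n\log(1/\varepsilon)$, $\Psi_0(J)=\log(1/\sigma_0)$, and $\Psi_t(J)\le\Psi_{t+1}(J)$.

**Lemma 3.** *Let $J$ be regular, and let $\Lambda$ be a bounded linear functional with norm $\pi_k$ on $J_k$. Suppose that, for some $K\ge0$ and $0<\beta\le1$,*

$$\pi_k\ge\beta^ke^{-Kk^2}\,\sigma_{f_k}\,\sigma_0^{k-1}\,\pi_0\qquad(k>m).\tag{10}$$

*Then $J'=J\cap\ker\Lambda$ is regular, and for all $t\ge0$,*

$$\Psi_t(J')\le\Psi_{t+1}(J)+Cp_t\bigl(1+\log(1/\beta)\bigr),\tag{11}$$

*where $C$ depends only on $K$ and $m$.*

*Proof.* If $\pi_0=0$, then $J'=J$. So assume $\pi_0>0$; then all $\pi_k>0$ by (10). Let $g\in J_k$ be the unit vector that represents $\Lambda/\pi_k$ on $J_k$. With primes referring to $J'$,

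$$L_k'L_k'^*=L_kL_k^*-(L_kg)(L_kg)^T.$$

The projection of $g$ on $\ker L_k$ has norm $\pi_{k^+}/\pi_k$. The determinant formula for a rank-one update therefore gives

$$\det(L_k'L_k'^*)=(\pi_{k^+}/\pi_k)^2\det(L_kL_k^*),$$

so $J'$ is regular. Put $a_i=\log(1/\sigma_i)$ and $u_k=\log(1/\pi_k)$. Interlacing of eigenvalues and the last identity yield

$$a_i'\le a_{i+1}\quad(f_k\le i<l_k),\qquad\sum_{i=f_k}^{l_k}(a_i'-a_i)=u_{k^+}-u_k.$$

The weights $w_i=p_{t-i}$ are nonincreasing. Writing $w_i=(w_i-w_{l_k})+w_{l_k}$, we obtain

$$\sum_{i=f_k}^{l_k}w_ia_i'\le\sum_{i=f_k}^{l_k-1}w_ia_{i+1}+w_{l_k}(a_{f_k}+u_{k^+}-u_k).\tag{12}$$

Set $e_k=u_k-u_0-a_{f_k}-(k-1)a_0$. Then $e_0=0$, and (10) says that $e_k\le E_k:=Kk^2+k\log(1/\beta)$. Since $f_{k^+}=l_k+1$,

$$a_{f_k}+u_{k^+}-u_k=a_{l_k+1}+(k^+-k)a_0+e_{k^+}-e_k.$$

Summing (12) over $k\in\mathcal K$ gives

$$\Psi_t(J')\le\sum_{i\ge0}w_i\bigl(a_{i+1}+(d_{i+1}-d_i)a_0\bigr)+\sum_{k\in\mathcal K}w_{l_k}(e_{k^+}-e_k).$$

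By (6), the first sum is $\Psi_{t+1}(J)$. Summation by parts turns the second into

$$\sum_{k\in\mathcal K}(w_{l_k}-w_{l_{k^+}})e_{k^+}\le\sum_{k\in\mathcal K}w_{l_k}E_{k^+}\le p_t\sum_{i\ge0}2^{-i}E_{m+1+i}.$$

Here we used $w_i\le2^{-i}p_t$ and $k^+\le m+1+l_k$. This proves (11). ■

Call $J$ *stable* if it is closed under multiplication by the monomials of degree greater than $m$. Suppose that $J$ is stable and that, for some point $\zeta$, we have $\Lambda(\phi b)=\phi(\zeta)\Lambda(b)$ for all such monomials $\phi$ and all $b\in J$. Take $\phi=z_j^k$, where $|\zeta_j|=\|\zeta\|$. Since $\|\phi b\|_H\le\|b\|_H$, we get

$$\pi_k\ge\|\zeta\|^k\pi_0\qquad(k>m).\tag{13}$$

This will give (10) for nodes far from $0$.

For the other nodes we need two facts about a real polynomial $q$ of degree at most $k$ on $\mathbb R^N$. First, its coefficients are at most $3^{Nk}\max_{[-1,1]^N}|q|$ in modulus, by Bernstein's growth estimate in each variable and Cauchy's estimate. Second, the Brudnyi–Ganzburg inequality [6] states that

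$$\max_W|q|\le\bigl(4N\operatorname{vol}W/\operatorname{vol}E\bigr)^k\sup_E|q|\tag{14}$$

for every convex body $W$ and every $E\subseteq W$ of positive measure.

**Lemma 4.** *Let $J$ be regular and stable, let $0<\beta\le\gamma$, and let $z^\circ\in\mathbb R^N$ satisfy $\|z^\circ\|<\gamma\sqrt{\sigma_0}$. Then there is $\zeta\in\mathbb R^N$ with*

$$\|\zeta-z^\circ\|\le\beta\sigma_0,\qquad\|\zeta\|\ge\beta\sigma_0/4,$$

*such that $\Lambda b=b(\zeta)$ satisfies* (10), *with $K$ depending only on $N$.*

*Proof.* All constants in this proof depend only on $N$. Put $\delta=\beta\sigma_0$ and

$$W=z^\circ+[-\delta,\delta]^N,\qquad\varrho=\|z^\circ\|+\delta\le2\gamma\sqrt{\sigma_0}\le1/4.$$

By Lemma 2(a), $\pi_0\le3\sigma_0/2$ for every $\zeta\in W$. Discard the points of $W$ with $\|\zeta\|<\delta/4$. They form at most a quarter of its volume, and the remaining points satisfy $\|\zeta\|\ge\varrho/9$. We now treat each $k>m$, using a large constant $K_1$ to be fixed below.

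Suppose first that $\varrho>e^{-K_1k^2}\sigma_{f_k}$. By (13),

$$\pi_k\ge9^{-k}\varrho\,\delta^{k-1}\pi_0\ge9^{-k}e^{-K_1k^2}\beta^{k}\sigma_{f_k}\sigma_0^{k-1}\pi_0,$$

which has the form (10).

Suppose next that $\varrho\le e^{-K_1k^2}\sigma_{f_k}$. Take a unit vector $b\in J_k$ for which $L_kb$ has length $\sigma_{f_k}$. Then $|\partial^\alpha b(0)|/\alpha!\ge N^{-k/2}\sigma_{f_k}$ for some $\alpha$ with $|\alpha|=k$. Let $q$ be the Taylor polynomial of $b$ of degree $k$ at $z^\circ$. By (9),

$$|\partial^\alpha b(z^\circ)-\partial^\alpha b(0)|/\alpha!\le C^k\varrho,\qquad\max_W|b-q|\le C^k\varrho\,\delta^k.\tag{15}$$

For large $K_1$, the coefficient of $(z-z^\circ)^\alpha$ in $q$ therefore has modulus at least $\frac12N^{-k/2}\sigma_{f_k}$. Hence

$$\max_W|q|\ge\tfrac12N^{-k/2}3^{-Nk}\sigma_{f_k}\delta^k.$$

By (14), outside a subset of $W$ of relative volume at most $2^{-k}$,

$$|q|\ge(4N2^k)^{-k}\max_W|q|\ge e^{-K_2k^2}\sigma_{f_k}\delta^k,$$

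where $K_2$ does not depend on $K_1$. Discard this subset too. Fix $K_1$ so large that the second bound in (15) is at most half the last expression, for all $k$. At every remaining point,

$$\pi_k\ge|b(\zeta)|\ge\tfrac12e^{-K_2k^2}\beta^k\sigma_{f_k}\sigma_0^k\ge\tfrac13e^{-K_2k^2}\beta^k\sigma_{f_k}\sigma_0^{k-1}\pi_0,$$

which again has the form (10).

The total relative volume discarded is at most $\frac14+\sum_{k\ge2}2^{-k}<1$, so some point $\zeta$ remains. ■

**Theorem 1.** *Let $N,m\ge1$.*

(a) *For each $n\ge1$ there are $C_n,\varepsilon_n>0$ with the following property. For $\varepsilon\le\varepsilon_n$, some method using only values of $F$ satisfies $\|x_n-x^*\|\le C_n\varepsilon^{p_n}$ for all $F\in T_\varepsilon$.*

(b) *There is $c>0$, depending only on $N,m,P,r,M$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every method, there is $F\in T_\varepsilon$ such that*

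$$\|x_n-x^*\|\ge(c\varepsilon)^{p_n}\qquad\text{for all }n\ge0.\tag{16}$$

*Proof.* For (a), apply Lemma 1 with $y_0=0$ and $\eta=\varepsilon$, and put $x_n=y_n$.

For (b), we construct the answers to the evaluations one at a time. We maintain a vector $\omega\in H^N$ and a regular stable subspace $J$, starting from $\omega=0$ and $J=H$. Put $\beta_n=\gamma2^{-n}/6$. Step $n$ will add to $\omega$ an element of $J^N$ of norm at most $3\beta_n$, so $\|\omega\|_H\le\gamma$ at all times.

After this change, we answer the evaluation of order $s$ at $x=x_n$ according to $F_\omega$. We call $\zeta_n=h(x)$ its *node*, and we replace $J$ by $J\cap\ker\Lambda$, where

$$\Lambda b=b^{(s)}(\zeta_n)\bigl(h'(x)\xi_1,\dots,h'(x)\xi_s\bigr).\tag{17}$$

For $s=0$ this means $\Lambda b=b(\zeta_n)$.

*Later changes of $\omega$ preserve the answer.* We use induction on $s$. For $s=0$ and $s=1$, such changes preserve the relations

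$$\zeta_n+\omega(\zeta_n)=x,\qquad w+\omega'(\zeta_n)w=\xi_1\quad\text{with } w=h'(x)\xi_1.$$

They therefore preserve $h(x)$ and $h'(x)\xi_1$, respectively. Since $h'(x)$ is invertible, admissibility and the inductive hypothesis show that all derivatives of order less than $s$ of every $b\in J$ vanish at $\zeta_n$.

For $s\ge2$, differentiate $h+\omega\circ h=\mathrm{id}$ $s$ times. This expresses $h^{(s)}(x)(\xi_1,\dots,\xi_s)$ through $\Lambda\omega$ and the lower derivatives of $\omega$ at $\zeta_n$, all of which are now fixed. In each case the chain rule shows that the answer for $F_\omega=P\circ h$ is fixed.

The vanishing of the lower derivatives also gives $\Lambda(\phi b)=\phi(\zeta_n)\Lambda b$ for $b\in J$, by Leibniz's rule. So the new subspace is stable, and (13) applies.

*Choice of the change at step $n$.* Let $z^\circ=h(x_n)$ for the current $\omega$.

Case 1: $\|z^\circ\|\ge\gamma\sqrt{\sigma_0}$. Leave $\omega$ unchanged, so that $\zeta_n=z^\circ$. For $k>m$ we have $k\ge2$, and hence

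$$\|\zeta_n\|^k\ge\gamma^k\sigma_0^{k/2}\ge\beta_n^k\sigma_{f_k}\sigma_0^{k-1}.$$

By (13), condition (10) holds with $\beta=\beta_n$.

Case 2: $\|z^\circ\|<\gamma\sqrt{\sigma_0}$. Let $b_*\in J$ be a unit vector with $b_*(0)=\sigma_0$. By Lemma 2(a), $b_*(z)\ge\sigma_0/2$ for real $z$ with $\|z\|\le2\gamma\sqrt{\sigma_0}$. Since $b_*$ vanishes at all earlier nodes, $x_n$ is a new point, and so $s=0$. Take $\zeta$ from Lemma 4 with $\beta=\beta_n$, and replace $\omega$ by $\omega+b_*y$, where

$$y=\frac{x_n-\zeta-\omega(\zeta)}{b_*(\zeta)}\in\mathbb R^N.$$

The numerator has norm at most $\frac32\|\zeta-z^\circ\|\le\frac32\beta_n\sigma_0$, so $\|y\|\le3\beta_n$. Now $\zeta_n=\zeta$, and (10) holds with $\beta=\beta_n$.

*Conclusion.* Let $J^{(n)}$ be the subspace before step $n$. In both cases Lemma 3 applies, so all these subspaces are regular. In both cases also $\|\zeta_n\|\ge\beta_n\sigma_0(J^{(n)})/4$. Applying (11) $n$ times gives

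$$\log\frac1{\sigma_0(J^{(n)})}=\Psi_0(J^{(n)})\le\Psi_n(H)+C\sum_{j<n}(j+1)p_{n-1-j}\le p_n\Bigl(\log\frac1\varepsilon+C'\Bigr).$$

The vectors $\omega$ converge in $H^N$ to a limit of norm at most $\gamma$. The subspaces are closed and decreasing, so the corresponding operator $F\in T_\varepsilon$ reproduces every answer and every node. By Lemma 2(b),

$$\|x_n-x^*\|\ge\tfrac12\|\zeta_n\|\ge\frac{\gamma}{48}\,2^{-n}\bigl(e^{-C'}\varepsilon\bigr)^{p_n}.$$

Since $p_n\ge n+1$, this proves (16). ■

Define the *order per evaluation* of a sequence $x_n\to x^*$ as

$$\liminf_{n\to\infty}\bigl(\log(1/\|x_n-x^*\|)\bigr)^{1/n}.$$

**Theorem 2.** *Let $N,m\ge1$, and let $\varepsilon$ be sufficiently small. Some method using only values of $F$ converges with order at least $\lambda$ per evaluation for every $F\in T_\varepsilon$. For every method there are $F\in T_\varepsilon$ and $C>0$ such that $\|x_n-x^*\|\ge\exp(-C\lambda^n)$ for all $n$. Hence no larger order can be guaranteed.*

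*Proof.* The lower bound follows from (16), since $p_n=O(\lambda^n)$.

For the method, decrease the numbers $\varepsilon_n$ of Lemma 1 so that they are nonincreasing, less than $1$, and satisfy $C_n\le\varepsilon_n^{-1/2}$. Start from $y_0=0$ and $\eta_1=\varepsilon\le\varepsilon_1$. Let the $i$th cycle use the parameter $\eta_i$, and let its length $n_i$ be the largest $n\le\sqrt i$ with $\eta_i\le\varepsilon_n$. Start the next cycle from its output, with

$$\eta_{i+1}=\eta_i^{\,p_{n_i}-1/2}.$$

By Lemma 1 all cycles are well defined, and the points evaluated in cycle $i$ lie within $\eta_i^{1/2}$ of $x^*$. We have $\eta_i\to0$, hence $n_i\to\infty$, and so

$$\log\log(1/\eta_i)=(\log\lambda+o(1))(n_1+\dots+n_{i-1}).$$

Since $n_i\le\sqrt i=o(n_1+\dots+n_{i-1})$, the order is at least $\lambda$. ■

**Remark 1.** By (3), $p_n=(m+1)^n$ exactly when $n\le\nu_{m+1}=\binom{N+m}{m+1}$. So the iteration $x\mapsto x-\Pi(F(x))$ has optimal order for that many evaluations and no more. Moreover, (4) gives

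$$0<\lambda-(m+1)\le2(m+1)^{-\nu_{m+1}}.$$

Memory therefore helps in every dimension, but the gain falls rapidly with $N$.

**Remark 2.** We count evaluations and not arithmetic operations, and we have not optimized $C_n$ or $\varepsilon_n$. The lower bound does not cover derivatives evaluated at points where the lower derivatives are unknown. It uses $m\ge1$, and we claim nothing for $m=0$.

## 3. Applications

For an equation satisfying (2), the theorems determine the value of the data $Q(0),\dots,Q^{(m-1)}(0)$. Some such limit on the use of $Q$ is needed. If all of $Q$ and exact quadrature were free, one value of $F$ near $x^*$ would suffice, because

$$x^*=x-\int_0^1Q(tF(x))^{-1}F(x)\,dt.$$

The first cases of (3) and (4) are as follows.

| $N$ | $m$ | $p_0,p_1,p_2,\dots$ | $\lambda$ (rounded) |
|---|---|---|---|
| 1 | 1 | 1, 2, 5, 13, 34, 89 | 2.618 |
| 1 | 2 | 1, 3, 10, 34, 116, 396 | 3.414 |
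| 2 | 1 | 1, 2, 4, 8, 17, 36, 76 | 2.112 |
| 2 | 2 | 1, 3, 9, 27, 81, 244 | 3.012 |
| 3 | 1 | 1, 2, 4, 8, 16, 32, 64, 129 | 2.015 |

**Example 1.** Let $N=1$. Then $\nu_k=k-m$, and (3) gives $p_{n+1}=(m+2)p_n-mp_{n-1}$ for $n\ge1$. Hence

$$\lambda=\tfrac12\bigl(m+2+\sqrt{m^2+4}\bigr).$$

For $m=1$, the numbers $p_n$ are the Fibonacci numbers of odd index. Thus knowing the slope at the root raises the optimal order per evaluation from $2$ to $(3+\sqrt5)/2$.

For $F(x)=e^x-1$ and $m=2$, Example 1 of [1] uses the data $F'(x^*)=F''(x^*)=1$. These give $\Pi(y)=y-y^2/2$. With four evaluations, Newton's method has order 4, the Kung–Traub method has order 8, and the iteration of Remark 1 has order 81. The cycle (7)–(8) has order 116, and no method in our sense can guarantee more from these data.

**Example 2.** Let $N=2$. We show that $\lambda$ is transcendental for every $m\ge1$. Equation (4) reads

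$$\lambda=m+1+\lambda^{(m+1)(m+2)/2}\sum_{j\ge m+2}\lambda^{-j(j+1)/2}.$$

If $\lambda$ were algebraic, then $q=\lambda^{-1/2}$ and

$$\theta_2(q)=2q^{1/4}\sum_{j\ge0}q^{j(j+1)}$$

would both be algebraic. But $\theta_2(q)$ is transcendental for every algebraic $q\in(0,1)$. This consequence of Nesterenko's theorem is proved in [3], [7]. So, unlike the orders of the classical secant methods, the optimal order for two equations is not a root of any nonzero integer polynomial.

**Example 3.** Derivatives at the solution are also known in situations unrelated to (2). Let $G$ be an iteration of order at least $m+1$, so that

$$G(x)=x^*+O(\|x-x^*\|^{m+1}).$$

Then $F(x)=x-G(x)$ satisfies (5) with $P=\mathrm{id}$. In this case $T_\varepsilon$ corresponds exactly to the real maps $G$ of this kind that are holomorphic and bounded by $M$ on $\|x\|<r$ and have $\|x^*\|\le\varepsilon$. Theorem 2 therefore gives the optimal acceleration of such an iteration when it is available only as a subroutine: the best order per call is $\lambda$.

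In particular, take for $G$ the Newton operator of any analytic system near a simple zero, with $m=1$. Suppose that $r$, $M$ and a sufficiently small bound on the initial error are known. Then the method of Theorem 2 has order greater than 2 per Newton step in every finite dimension, and it uses nothing but the outputs of those steps. The optimality statement concerns general maps $G$; we do not claim it within the smaller class of Newton operators.
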